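# EMBER: Learning Which Failures to Inject in a Digital Twin, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A digital twin can inject server failures more often than they occur in reality. The FIRE framework injects them at rate $T(s)/(T(s)+U(s))$, where $T$ and $U$ are the contributions of the failure and normal branches to the value of state $s$. These contributions must themselves be learned from rare failure cascades, and other randomness, such as user mobility, cannot be controlled. We ask whether the rule is the right one, and whether it can be learned without visiting every state.

We define the *hidden share* $\beta(x)$, the largest fraction of the expected cost that follows an event which no injection strategy reaches with probability $1/x$. We show that it governs both the error of the exact rule and that of the best possible algorithm. We then introduce EMBER, an ellipsoid method whose cuts are rescaled temporal-difference updates. If $T$ and $U$ are linear in $d$ features, EMBER estimates the expected cost $v$ of a policy over $H$ timeslots to relative error $2\beta(x)+\eta$. It uses $\tilde O(d^5H^2x/\eta^2)$ episodes, with only logarithmic dependence on $1/v$. It needs no restarts from intermediate states, no mobility model, no initial coverage and no Bellman completeness. The factor $x/\eta^2$ is optimal. If $T$ and $U$ are log-linear instead, $2^{\Omega(H)}$ episodes can be necessary.

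## 1 Introduction

Edge computing operators protect latency-sensitive services by migrating them and keeping backups. Under a good migration policy, an outage requires several failures in an unfortunate order. The expected outage cost is then tiny, and an estimate of it is useful only if its *relative* error is small. Ordinary simulation needs a number of runs inversely proportional to the outage probability.

FIRE, by Siew et al. [1], addresses this with a digital twin whose failure rate can be changed. Following Frank, Mannor and Precup [2], it splits the value of a state into a failure contribution $T(s)$ and a normal contribution $U(s)$. Up to clipping, it then injects a failure with probability

$$\hat\epsilon(s)=\frac{T(s)}{T(s)+U(s)}. \tag{1}$$

Importance weights correct for the change.

### 1.1 Challenges: Partial Control and Unknown Values

Rule (1) raises two difficulties.

First, *the twin controls only the failures*. Sampling in proportion to value gives zero variance when the whole transition can be altered. Here user mobility is left unchanged, so that justification does not apply, and (1) need not minimize the variance.

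Second, *the rule is circular*. To find the costly cascades we need $T$ and $U$, and to learn $T$ and $U$ we need to find those cascades. The convergence theorem in [1] is asymptotic and tabular, and its authors note that maintaining $T$ and $U$ state by state limits scalability. Function approximation does not obviously help. The values span exponentially many scales, so a fit with small squared error may say nothing about the ratio (1).

### 1.2 EMBER: Ellipsoid Method with Bellman Errors for Rare events

We resolve both difficulties for the evaluation of a given policy. EMBER runs rule (1) with its current guess of $T$ and $U$, which may be wrong by exponential factors. It divides each temporal-difference (TD) update by the predicted contribution, and it stops any episode whose weighted prediction grows too large.

We prove that one of two things then happens. Either the episodes already capture nearly all of the reachable cost, or the averaged update separates the guess from the true parameter. This holds even if no cost has yet been observed.

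Our **contributions** are the following.

- We introduce the **hidden share** $\beta(x)$. With exact $T$ and $U$, rule (1) has relative error at most $2\beta(x)+\sqrt{x/n}$ after $n$ episodes (Theorem 2).
- We propose **EMBER**, which reaches relative error $2\beta(x)+\eta$ in polynomial time when $T$ and $U$ are linear in known features (Theorems 3 and 5). To our knowledge, this is the first polynomial relative-error guarantee for learning a sequential importance sampler from whole episodes with linear realizability as the only assumption on the features.
- We prove **lower bounds** (Theorem 7). Error of order $\beta(x)$ is unavoidable with $x/4$ episodes, the factor $x/\eta^2$ is necessary, and log-linear features do not suffice.

Section 2 reviews related work. Section 3 gives the model and Section 4 defines the hidden share. Section 5 analyzes the exact rule and EMBER. Section 6 proves the lower bounds, and Section 7 concludes.

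## 2 Background and Related Work

**Adaptive importance sampling on Markov chains** is the closest line of work. Kollman et al. [3] assume a linear model for the expected score and prove exponential convergence once the number of replications per iteration is large enough. Their scheme alters the entire, known transition kernel and starts simulations from chosen design states. Ahamed, Borkar and Juneja [4] give a tabular stochastic approximation scheme. Frank et al. [2] alter only the rare-event probability and prove convergence with tables and with function approximation. These works do not bound the cost of finding a good sampler by a polynomial in the dimension, the horizon and $\log(1/v)$.

**Reinforcement learning (RL) for rare events** includes value-based samplers with Gaussian process or neural approximations [5], [6]. Their scalable versions are assessed empirically. Cheng and Weare [7] prove polynomial bounds on the asymptotic relative variance of tabular least-squares TD, using trajectories started throughout the state space. Our episodes all start at one state, and our bounds do not depend on the number of states.

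**The sample size of importance sampling** with a given proposal is characterized through the tail of the density ratio by Chatterjee and Diaconis [8] and by Block and Shetty [9]. The hidden share adapts their notion of coverage to a proposal that can be chosen only in part, and Theorem 2 uses the truncation argument of [8]. Uesato et al. [10] showed that uncontrolled randomness changes the variance-minimizing proposal.

**Linear function approximation** supplies several ideas that we use.

- On-policy TD updates point toward their fixed point [11].
- Logarithmic losses help when costs are small [12].
- The ellipsoid method can be driven by directions that point toward a solution without being gradients [13].

Our new ingredient is a separation inequality, on the scale of $v$, for the truncated episodes generated by an arbitrarily bad guess. For comparison, realizability does not suffice for offline evaluation [14]. Realizability of the optimal action values does not suffice for policy optimization in general [15].

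## 3 A Digital Twin with Adjustable Failures

### 3.1 Failure Model

**States and failures.** We fix a migration and backup policy and consider episodes $s_0,f_0,s_1,\dots,f_{H-1},s_H$. The state space is finite, of arbitrary size. Each state records its timeslot, and $s_0$ is fixed.

At state $s_t$, a failure ($f_t=1$) occurs with probability $\epsilon(s_t)\in(0,1)$. We write $\epsilon(s,1)=\epsilon(s)$ and $\epsilon(s,0)=1-\epsilon(s)$. The next state is drawn from an unknown kernel $h(\cdot\mid s_t,f_t)$, which includes user mobility and the policy's actions. Failures of several servers can be modelled by giving each server its own sub-slot.

**Costs.** Each state incurs a cost $r(s)\ge0$. Transition costs and discounting can be absorbed into $r$. Let $\mathbb P$ and $\mathbb E$ refer to this real system. We want to estimate

$$v=\mathbb E\sum_{t=0}^H r(s_t)>0 .$$

**The twin.** The learner runs episodes from $s_0$, observes each state together with $r(s)$ and $\epsilon(s)$, and chooses each $f_t$. It cannot otherwise influence or revisit a transition.

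A *tilt* $q$ is a rule that gives probabilities $q_t(0),q_t(1)$ for $f_t$ as a function of the history $\mathcal F_t=(s_0,f_0,\dots,s_t)$. We write $\mathbb P_q,\mathbb E_q$ for the resulting law. The importance weights are

$$W_0=1,\qquad W_{t+1}=W_t\,\frac{\epsilon(s_t,f_t)}{q_t(f_t)} .$$

If $q$ always allows both outcomes, then $\mathbb E_q[W_t\xi]=\mathbb E[\xi]$ for every function $\xi$ of $\mathcal F_t$.

### 3.2 Value Function and Features

Let $V(s)$ be the expected cost from $s$ onward, including $r(s)$. At a nonterminal state, define

$$Q(s,f)=\epsilon(s,f)\sum_{s'}h(s'\mid s,f)V(s'),\qquad C(s)=Q(s,0)+Q(s,1).$$

Thus $T(s)=Q(s,1)$, $U(s)=Q(s,0)$ and $V=r+C$, with $C=0$ at timeslot $H$. A subscript $t$ denotes evaluation along the episode, as in $V_t=V(s_t)$, $Q_t=Q(s_t,f_t)$ and $\epsilon_t=\epsilon(s_t,f_t)$.

Fix an accuracy $\eta\in(0,1]$, and put $\omega=\eta/20$ and $\lambda=\omega/H$.

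**Assumption 1.** At each visited nonterminal state, the learner sees features $\phi(s,0),\phi(s,1)\in\mathbb R^d$ of Euclidean norm at most 1. For an unknown $\theta^\circ$ with $\|\theta^\circ\|\le\Lambda$,

$$Q(s,f)\le\langle\phi(s,f),\theta^\circ\rangle\le(1+\lambda)\,Q(s,f)\quad\text{for all }s,f.$$

The learner knows $\Lambda$ and a number $0<v_0\le\min(v,\Lambda)$.

Exact linearity is a special case. It holds, for example, when the failure rate is constant, the cost is a sum over users, and each user's local state evolves separately given the failures. In that case $d$ is linear in the number of users, while the number of states is exponential. It also holds when $h$ has low rank with known left factors.

## 4 Cost Estimation under Partial Control

Injecting failures cannot expose a cost that requires an extremely unlikely user movement. We now measure this obstruction.

For a stopping time $\tau\in\{0,\dots,H\}\cup\{\infty\}$, define its *share* of the cost by

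$$\operatorname{sh}(\tau)=\frac1v\,\mathbb E\sum_{t=0}^H r_t\mathbf 1\{\tau\le t\}=\frac1v\,\mathbb E[V_\tau;\ \tau\le H].$$

**Definition 1.** For $x\ge1$, a stopping time $\tau$ is *$x$-hidden* if $\mathbb P_q(\tau\le H)<1/x$ for every tilt $q$. The *hidden share* $\beta(x)$ is the largest share of an $x$-hidden stopping time.

Call a tilt *admissible* if $q_t(f)>0$ whenever $Q(s_t,f)>0$. Such a tilt omits only branches with no future cost. Hence $\mathbb E_q[W_tr_t\xi]=\mathbb E[r_t\xi]$ for every function $\xi$ of $\mathcal F_t$. The best relative second moment available to an expert who knows the whole system is

$$\kappa^2=\inf_{q\text{ admissible}}\ \frac1{v^2}\,\mathbb E_q\Big(\sum_tW_tr_t\Big)^2\ \ge1 .$$

Finally, the following process records how the uncontrolled randomness has changed the value:

$$L_0=1,\qquad L_{t+1}=L_t\,\frac{\epsilon_tV_{t+1}}{Q_t}\quad(L_{t+1}=0\text{ if }Q_t=0).$$

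**Proposition 1.** *Let $x\ge1$.*

1. *The time $\nu=\min\{t:L_t>x\}$ is $x$-hidden, so $\operatorname{sh}(\nu)\le\beta(x)$.*
2. *$\beta(x)\le\kappa/\sqrt x$.*
3. *If $h$ is deterministic, then $\beta(1)=0$.*

*Proof.* Given $\mathcal F_t$ and $f_t$, the mean of $L_{t+1}$ is $L_t$ or $0$, whatever the tilt. So $L$ is a nonnegative supermartingale under every $q$, and $\mathbb E_q[L_\nu;\nu\le H]\le1$. This gives part 1.

For $x$-hidden $\tau$ and admissible $q$, Cauchy–Schwarz gives

$$v\operatorname{sh}(\tau)\le\mathbb E_q\Big[\mathbf 1\{\tau\le H\}\sum_tW_tr_t\Big]\le x^{-1/2}\Big(\mathbb E_q\big(\textstyle\sum_tW_tr_t\big)^2\Big)^{1/2}.$$

This gives part 2. If $h$ is deterministic, a tilt can force any possible history. A 1-hidden time is then almost surely infinite, which gives part 3. ∎

## 5 Learning Which Failures to Inject

### 5.1 The Rule with Exact Values

Let $\pi$ be the tilt (1), defined arbitrarily where $C(s)=0$. It is admissible. The next theorem shows that this single tilt works for all $x$ at once.

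**Theorem 2.** *Let $\bar Y$ be the average of $Y=\sum_tW_tr_t$ over $n$ independent episodes under $\pi$. For every $x\ge1$,*

$$\frac{\mathbb E_\pi|\bar Y-v|}{v}\le\min\Big\{2\beta(x)+\sqrt{x/n},\ \ 4(\kappa^2/n)^{1/3}\Big\}.$$

*The exponent $1/3$ cannot be improved, even when $\kappa\le2$.*

*Proof.* Scale the costs so that $v=1$. For any split $Y=Y'+Y''$ with $Y''\ge0$,

$$\mathbb E_\pi|\bar Y-1|\le\sqrt{\mathbb E_\pi[Y'^2]/n}+2\,\mathbb E_\pi Y''. \tag{2}$$

Under $\pi$ we have $W_{t+1}=W_t\epsilon_tC_t/Q_t$ when $C_t>0$. By induction, whenever $V_t>0$,

$$W_tr_t=L_t\cdot\frac{r_t}{V_t}\prod_{j<t}\Big(1-\frac{r_j}{V_j}\Big).$$

The coefficients of $L_t$ are nonnegative and sum to at most 1. Therefore $Y'=\sum_{t<\nu}W_tr_t$ satisfies $Y'\le x$ and $\mathbb E_\pi Y'^2\le x$. The remainder has mean $\operatorname{sh}(\nu)\le\beta(x)$, and (2) gives the first bound.

The same split and Proposition 1 give $\mathbb E_\pi(Y-y)_+\le\kappa/\sqrt y$ for $y\ge1$. This inequality is trivial for $0<y<1$. For any $M>0$, it follows that

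$$\mathbb E_\pi\min(Y,M)^2\le2\int_0^M\mathbb E_\pi(Y-y)_+\,dy\le4\kappa\sqrt M .$$

Apply (2) with $Y'=\min(Y,M)$ and $M=(\kappa n)^{2/3}$ to get the second bound.

For sharpness, take $H=1$, $\epsilon=1/2$, $r(s_0)=0$ and $p=(4n)^{-1/3}$. Without a failure, the final cost is $2(1-p)$. With a failure, it is $2/p$ with probability $p^2$ and zero otherwise. Then $v=1$ and $T(s_0)=p$, and the unaltered failure rate shows that $\kappa\le2$.

Under $\pi$, the cost $2/p$ has probability $p^3$, so all $n$ episodes miss it with probability at least $3/4$. Conditionally on this, $\bar Y$ has mean $(1-p)/(1-p^3)\le1-p/2$. The expected error is thus at least $3p/8$. ∎

### 5.2 EMBER: Cutting Planes from Temporal Differences

**Idea behind the algorithm.** We keep an ellipsoid of candidate parameters and run rule (1) at its centre. If the centre's prediction at a visited state is small compared with the width of the ellipsoid, then the constraint $Q\ge0$ gives a cut. Otherwise, the true contributions exceed the predictions by at most a factor $O(d)$ at all visited states, and we cut with a TD update.

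**Predictions.** Let $D=d+1$ and $\psi(s,f)=(\phi(s,f),1)$. For $\theta\in\mathbb R^D$, put

$$Q_\theta=\langle\psi,\theta\rangle,\qquad C_\theta(s)=Q_\theta(s,0)+Q_\theta(s,1),\qquad V_\theta=r+C_\theta,$$

with $C_\theta=0$ at timeslot $H$. The current ellipsoid is $\mathcal E=\{\theta:(\theta-c)^\top A^{-1}(\theta-c)\le1\}$. We write $\hat Q,\hat C,\hat V$ for the predictions at its centre $c$, and we set $\hat v=\hat V(s_0)$ and $\|z\|_A=\sqrt{z^\top Az}$.

A state is *trusted* if it is terminal or if

$$\hat Q(s,f)>\frac{\|\psi(s,f)\|_A}{2D}\quad\text{for both }f. \tag{3}$$

At a trusted nonterminal state, the predictions are positive, and

$$\Big|\frac{Q_\theta(s,f)}{\hat Q(s,f)}-1\Big|\le2D\quad\text{for all }\theta\in\mathcal E. \tag{4}$$

**Parameters.** Given $x\ge1$ and $\delta\in(0,1)$, set

$$\ell=1+\ln(2D+1),\qquad B=e^{1+\ell}x=e^2(2D+1)x,\qquad \mathcal L=\ln\frac{4\Lambda\sqrt D}{\lambda v_0},$$

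$$K=1+\lceil8D(D+1)\mathcal L\rceil,\qquad \iota=\ln\frac{(2D+2)K}{\delta},\qquad n=\Big\lceil\frac{48D^2B\iota}{\lambda^2}\Big\rceil .$$

Note that $\ell>2.6$ and $\lambda\le\omega\le0.05$.

**Importance sampling and truncation.** Suppose $s_0$ is trusted. An episode uses the tilt $q_t(f)=\hat Q(s_t,f)/\hat C_t$. It stops at the first time $\tau$ at which either $s_\tau$ is untrusted or $W_\tau\hat V_\tau>B\hat v$. If neither happens, $\tau=\infty$. Note that $\tau\ge1$. Define

$$m=\min(\tau,H),\qquad Z_t=W_t\hat V_t\ \ (t<\tau),\qquad Z_\tau=B\hat v .$$

From now on $Y$ denotes the truncated return $Y=\sum_{t<\tau,\,t\le H}W_tr_t$. An episode that meets no untrusted state also produces

$$g=\sum_{t<m}\frac{\psi(s_t,f_t)}{\hat Q_t}\Big[Z_{t+1}-(1+\lambda)W_t\hat C_t\Big]-\mathbf 1\{\tau<H\}\,(1+\lambda)B\hat v\,\frac{\psi(s_\tau,0)+\psi(s_\tau,1)}{\hat V_\tau}. \tag{5}$$

The bracket is an importance-weighted TD error. The last term is one further TD step, with target zero, at the point of truncation. The extra $\lambda$ will pay for the variance of $g$.

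**Algorithm description.** Bars denote averages over the $n$ episodes of a round.

> **Algorithm 1: EMBER**
>
> Initialise $c=0$, $A=4\Lambda^2\,\mathrm{Id}$ and $\tilde v=0$. Repeat for $K$ rounds:
>
> 1. If $s_0$ is trusted, run $n$ episodes and set
> $$\tilde v\leftarrow\max\Big\{\tilde v,\ \frac{\bar Y-\omega\hat v/(4\ell)}{1+\omega}\Big\}.$$
> 2. If $s_0$, or a state met in this round, is untrusted, let $z=\psi(s,f)$ for a pair violating (3). Otherwise let $z=\bar g$.
> 3. If $z\ne0$, set $p=Az/\|z\|_A$ and
> $$c\leftarrow c+\frac{p}{2(D+1)},\qquad A\leftarrow\frac{D^2-1/4}{D^2-1}\Big(A-\frac{2D\,pp^\top}{(D+1)(2D-1)}\Big).$$
>
> Return $\tilde v$.

### 5.3 Separation and Convergence Properties

We first show that the update (5) points toward the true parameter unless the round is already successful.

Call $\theta\in\mathbb R^D$ *accurate* if

$$Q\le Q_\theta\le(1+\lambda)Q+\lambda v\quad\text{everywhere}. \tag{6}$$

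Fix a round in which $s_0$ is trusted. Let $a=\operatorname{sh}(\tau)$ be the share lost to truncation, so that $\mathbb E_qY=(1-a)v$. Put $I=\mathbf 1\{\tau\le H\}$ and $u_t=Q_\theta(s_t,f_t)/\hat Q_t-1$ for $t<m$. When $I=1$, put $u_*=V_\theta(s_\tau)/\hat V_\tau-1$ if $s_\tau$ is trusted, and $u_*=-1$ otherwise. Define

$$G_\theta=\sum_{t<m}u_t\Big[Z_{t+1}-(1+\lambda)W_t\hat C_t\Big]-(1+\lambda)u_*B\hat vI,\qquad S=\sum_{t<m}W_t\hat C_t+B\hat vI .$$

The variable $G_\theta$ is defined on every episode. On episodes with no untrusted state, it equals $\langle g,\theta-c\rangle$.

**Theorem 3.** *If $\theta\in\mathcal E$ is accurate, then for every $k\in(0,1]$,*

$$\mathbb E_qG_\theta\ \ge\ (1-k)\hat v+v\ln k+\ell v\,(a-2\beta(x))+\lambda\,\mathbb E_qS-10\omega v. \tag{7}$$

The main idea is to evaluate the update under the cost-weighted law of the real system, where the TD errors telescope inside a logarithm. A truncated episode then contributes at least $\ln(B/x)$, unless it belongs to the hidden share.

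*Proof.* **Step 1: reduction to one sum.** For $t<\tau$ we have $W_t\hat C_t=Z_t-W_tr_t$. Also $Z_m=B\hat v$ if $I=1$, and $Z_m=W_Hr_H$ if $I=0$. Telescoping gives

$$S-\sum_{t<m}Z_{t+1}=\hat v-Y. \tag{8}$$

Consequently,

$$G_\theta=\sum_{t<m}(1+u_t)Z_{t+1}-(1+\lambda)F+\lambda S+\hat v-Y,$$

where $F=\sum_{t<m}(1+u_t)W_t\hat C_t+(1+u_*)B\hat vI$.

Averaging over $f_t\sim q_t$ turns $(1+u_t)\hat C_t$ into $C_\theta(s_t)$. Moreover, $(1+u_*)B\hat v\le W_\tau V_\theta(s_\tau)$ when $I=1$. Indeed, at a trusted $s_\tau$ we have $B\hat v<W_\tau\hat V_\tau$, and at an untrusted one the left side is zero.

Let $R=\mathbb E\sum_{t<m}C_t+av$, and note that $R\le(H+1)v$. By (6),

$$(1+\lambda)\,\mathbb E_qF\le(1+\lambda)\big[(1+\lambda)R+2\lambda(H+1)v\big]\le R+10\omega v .$$

Since $1+u_t\ge Q_t/\hat Q_t$ and $Z_{t+1}\ge0$, we obtain

$$\mathbb E_qG_\theta\ge J+\hat v-v+\lambda\,\mathbb E_qS-10\omega v,\qquad J=\mathbb E\sum_{t<m}\Big(\frac{Q_tZ_{t+1}}{\hat Q_tW_{t+1}}-C_t\Big). \tag{9}$$

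Here $W_t$, $Z_t$ and $\tau$ are functions of the history, so they also make sense under $\mathbb P$.

**Step 2: the cost-weighted law.** Define a law $\mathbb P^*$ on an episode together with a marked time $\sigma$ by

$$\mathbb P^*(\text{episode},\ \sigma=t)=\mathbb P(\text{episode})\,r_t/v .$$

For any function $\xi$ of $\mathcal F_t$,

$$\mathbb E[\xi V_t]=v\,\mathbb E^*[\xi;\ \sigma\ge t]. \tag{10}$$

In particular, $\mathbb P^*(\tau\le\sigma)=a$, and $\mathbb P^*(\nu\le\sigma)\le\beta(x)$ by Proposition 1.

For $t<\min(\sigma,\tau)$, put

$$X_t=\frac{Q_tZ_{t+1}}{\hat Q_tW_{t+1}V_{t+1}} .$$

All factors are positive $\mathbb P^*$-almost surely. In $J$, replace $C_t$ by $V_{t+1}$, using $C_t=\mathbb E[V_{t+1}\mid\mathcal F_t]$. Drop the nonnegative terms with $V_{t+1}=0$ and apply (10). This gives

$$J\ge v\,\mathbb E^*\Phi,\qquad\Phi=\sum_{t<\min(\sigma,\tau)}(X_t-1). \tag{11}$$

**Step 3: a likelihood ratio with mean at most one.** Let $N_0=1$. For $t<m$, let

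$$N_{t+1}=N_t\,\frac{\hat Q_tV_t}{Q_t\hat V_t}\quad(N_{t+1}=0\text{ if }Q_t=0).$$

Under $\mathbb P^*$, define $N=N_\sigma V_\sigma/\hat V_\sigma$ if $\sigma<\tau$, and $N=N_\tau$ if $\tau\le\sigma$. We claim that $\mathbb E^*N\le1$.

On $\{t<m\}$, the definition of $Q$ gives

$$\mathbb E[N_{t+1}V_{t+1}\mid\mathcal F_t]\le N_tV_t\,\frac{\hat C_t}{\hat V_t}=N_tV_t\Big(1-\frac{r_t}{\hat V_t}\Big).$$

Put $b_t=\mathbb E[N_tV_t;\ t<\tau]/v$. By (10) and the definition of $\mathbb P^*$, for $t<H$,

$$b_t\ge\mathbb E^*[N;\ \sigma=t<\tau]+\mathbb E^*[N;\ \tau=t+1\le\sigma]+b_{t+1}.$$

We have $b_0=1$. Since $V_H=\hat V_H=r_H$, we also have $b_H=\mathbb E^*[N;\ \sigma=H<\tau]$. Summing proves the claim.

**Step 4: three cases.** For $j\le\sigma$ with $j<\tau$, cancellation gives

$$\prod_{t<j}X_t=\frac{v}{\hat v}\cdot\frac{\hat V_j}{N_jV_j}. \tag{12}$$

We bound $\Phi$ using $X-1\ge\ln X$.

*(i) $\sigma<\tau$.* Taking $j=\sigma$ in (12) gives $\Phi\ge\ln\frac{v}{\hat vN}$.

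*(ii) $\tau\le\sigma$ and $L_\tau>x$.* Take $j=\tau-1$. The state $s_j$ is trusted, so (4) and (6) give

$$\frac{N_jV_j}{\hat V_j}=N_\tau\frac{Q_j}{\hat Q_j}\le(2D+1)N .$$

The last term of $\Phi$ is at least $-1$. Hence $\Phi\ge\ln\frac{v}{\hat vN}-\ell$.

*(iii) $\tau\le\sigma$ and $L_\tau\le x$.* Since $\hat Q_tW_{t+1}=\epsilon_tW_t\hat C_t\le\epsilon_tZ_t$, we have

$$X_t\ge\frac{L_t}{L_{t+1}}\cdot\frac{Z_{t+1}}{Z_t}.$$

Therefore $\prod_{t<\tau}X_t\ge B/L_\tau\ge B/x$, and $\Phi\ge1+\ell$.

Now use $\ln y\ge1+\ln k-k/y$ in the first two cases, and $\ln k\le0$ in the third. In all cases,

$$\Phi\ge1+\ln k-\frac{k\hat vN}{v}+\ell\,(\mathbf 1_{\rm(iii)}-\mathbf 1_{\rm(ii)}).$$

Cases (ii) and (iii) together have $\mathbb P^*$-probability $a$. Case (ii) implies $\nu\le\sigma$, so its probability is at most $\beta(x)$. By (11) and Step 3,

$$J\ge v(1+\ln k)-k\hat v+\ell v\,(a-2\beta(x)).$$

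Substituting this into (9) proves (7). ∎

To pass from separation to convergence, we invoke the shallow-cut ellipsoid lemma [16].

**Proposition 4** (see [16]). *Let $D\ge2$ and $z\neq0$. The ellipsoid produced by step 3 of Algorithm 1 contains*

$$\{\theta\in\mathcal E:\ \langle z,\theta-c\rangle\ge-\|z\|_A/(2D)\}.$$

*The ratio of its volume to that of $\mathcal E$ is*

$$\Big(1+\frac{3}{4(D^2-1)}\Big)^{(D-1)/2}\Big(1-\frac1{2(D+1)}\Big)\le e^{-1/(8(D+1))}.$$

We can now prove our main result.

**Theorem 5.** *Under Assumption 1, for any $x\ge1$, with probability at least $1-\delta$, EMBER returns $\tilde v$ with*

$$(1-2\beta(x)-\eta)\,v\ \le\ \tilde v\ \le\ v .$$

*It uses at most*

$$Kn=O\!\Big(\frac{x}{\eta^2}\,d^5H^2\,\mathcal L\,\ln\frac{d\mathcal L}{\delta}\Big),\qquad\mathcal L=O\Big(\ln\frac{2dH\Lambda}{\eta v_0}\Big),$$

*episodes, and $O(d^2)$ arithmetic operations per simulated timeslot and per round. The guarantee $\tilde v\le v$ holds even if Assumption 1 fails.*

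*Proof.* **Step 1: a set of accurate parameters.** Let $\rho=\lambda v_0/2$. Let $\Theta$ consist of the $2D$ points $(\theta^\circ,\rho)\pm\rho e_i$, where the $e_i$ are the coordinate vectors.

Each of these points adds between $0$ and $2\rho$ to $\langle\phi,\theta^\circ\rangle$, so each is accurate. They lie in the initial ball of radius $2\Lambda$. Their convex hull contains a ball of radius $\rho/\sqrt D$.

**Step 2: concentration.** Take $n$ independent copies of a variable $\xi$, and let $\mu>0$ satisfy $\mu|\xi|\le1$. With probability at least $1-e^{-\iota}$,

$$\bar\xi\ge\mathbb E\xi-\mu\,\mathbb E\xi^2-\frac{\iota}{\mu n}. \tag{13}$$

This follows from Markov's inequality and the bound $e^{-y}\le1-y+y^2$ for $|y|\le1$.

Condition on the start of a round in which $s_0$ is trusted. We have $0\le Y\le2HB\hat v$. Apply (13) to $\pm Y$ with $\mu=\omega/(2HB\hat v)$. Since $\iota/(\mu n)\le\lambda\hat v/(24D^2)\le\omega\hat v/(4\ell)$, we get

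$$|\bar Y-(1-a)v|\le\omega(1-a)v+\frac{\omega\hat v}{4\ell}. \tag{14}$$

Suppose also that $\Theta\subseteq\mathcal E$, and let $\theta\in\Theta$. By (4), $|u_t|\le2D$ and $|u_*|\le2D$. Thus $|G_\theta|\le2D\Gamma$, where

$$\Gamma=\sum_{t<m}Z_{t+1}+(1+\lambda)S\le4HB\hat v .$$

By (8), $\mathbb E_q\Gamma\le3\,\mathbb E_qS+v$. Therefore

$$\mathbb E_qG_\theta^2\le16D^2HB\hat v\,(3\,\mathbb E_qS+v).$$

Take $\mu=\lambda/(48D^2HB\hat v)$. Then $\mu|G_\theta|\le1$, $\mu\,\mathbb E_qG_\theta^2\le\lambda\,\mathbb E_qS+\omega v$, and $\iota/(\mu n)\le\omega\hat v$. When we combine (13) with Theorem 3, the terms in $\mathbb E_qS$ cancel. For all $k\in(0,1]$,

$$\bar G_\theta\ge(1-k-\omega)\hat v+v\ln k+\ell v\,(a-2\beta(x))-11\omega v. \tag{15}$$

We have used (13) at most $2D+2$ times per round. So with probability at least $1-\delta$, (14) and (15) hold in every round to which they apply. We assume this from now on.

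**Step 3: the output.** By (14), each value offered to $\tilde v$ is at most $(1-a)v\le v$. This used nothing about the accuracy of the features.

Call a round *successful* if $s_0$ is trusted, $\hat v\le4\ell v$ and $a\le2\beta(x)+\eta/2$. After such a round, (14) gives

$$\tilde v\ge\frac{1-a-3\omega}{1+\omega}\,v\ge(1-a-4\omega)v\ge(1-2\beta(x)-\eta)v .$$

**Step 4: some round is successful.** We may assume $\beta(x)<1/2$, since otherwise the lower bound on $\tilde v$ is trivial. Suppose no round is successful. We show by induction that every round has $z\ne0$ and preserves $\Theta\subseteq\mathcal E$.

If $z=\psi(s,f)$ violates (3), then $z\ne0$ because its last coordinate is 1. Each $\theta\in\Theta$ has $\langle z,\theta\rangle\ge0$, so $\langle z,\theta-c\rangle\ge-\|z\|_A/(2D)$. Proposition 4 applies.

Otherwise $z=\bar g$, and $\langle z,\theta-c\rangle=\bar G_\theta$. There are two possibilities.

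- If $\hat v>4\ell v$, then (15) with $k=1/2$ gives $\bar G_\theta>(0.8\ell-1.25)v>0$.
- If $\hat v\le4\ell v$, then $a>2\beta(x)+\eta/2$. Now (15) with $k=1$ gives $\bar G_\theta>(0.3\ell-0.55)\eta v>0$.

In both cases $z\neq0$, and Proposition 4 again preserves $\Theta$.

After $K$ rounds, the ellipsoid still contains a ball of radius $\rho/\sqrt D$. Comparing volumes,

$$(\rho/\sqrt D)^D\le(2\Lambda)^D\,e^{-K/(8(D+1))}.$$

This says $K\le8D(D+1)\mathcal L$, which contradicts the choice of $K$. The episode and operation counts follow from the definitions. ∎

Proposition 1 now gives two guarantees that do not mention the hidden share. Here $\tilde O$ suppresses the logarithmic factors of Theorem 5.

**Corollary 6.** *Under Assumption 1, each of the following holds with probability at least $1-\delta$.*

1. *If $h$ is deterministic, as for a deterministic policy on a fixed mobility trace, EMBER has relative error at most $\eta$ after $\tilde O(d^5H^2/\eta^2)$ episodes.*
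2. *Given a bound $\bar\kappa\ge\kappa$, EMBER has relative error at most $3\eta$ after $\tilde O(d^5H^2\bar\kappa^2/\eta^4)$ episodes.*

*Proof.* Take $x=1$ and $x=\bar\kappa^2/\eta^2$, respectively. ∎

Thus, whenever *some* admissible way of injecting failures has polynomial relative variance, EMBER estimates the cost in polynomial time. That sampler need not be known, and it need not be representable by the features.

## 6 Limits of Failure Injection

The following bounds apply to all algorithms in the model of Section 3, regardless of their running time. An algorithm *succeeds* on a system if it meets the stated accuracy with probability at least $2/3$.

**Theorem 7.**

1. *(Hidden share.) Take any system and any $x\ge1$, with histories as states. There is a second system, differing only in its costs, and a common two-dimensional feature map that represents both exactly. No algorithm using at most $x/4$ episodes succeeds on both with absolute error less than $\beta(x)v/2$.*
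2. *(Rate.) Let $x\ge4$ and $\eta<1/2$. To succeed with $(1-\eta)v\le\tilde v\le v$ on all systems with $d=H=1$ and $\beta(x)=0$, an algorithm needs at least $x/(36\eta^2)$ episodes.*
3. *(Log-linear features.) There is a family of systems with $v\ge2^{-H}$ and $\beta(1)\le H4^{-H}$, in which $\ln Q$ is exactly linear in $H+2$ known features. The features and parameters have size polynomial in $H$. Estimating $v$ within a factor less than 2 on all of them requires more than $2^{H-3}$ episodes.*

*Proof.* Suppose two systems have disjoint sets of acceptable answers. Success on both requires the laws of the observations to be at total variation distance at least $1/3$. We use this in each part.

*Part 1.* Let $\tau$ be an $x$-hidden time of share $\beta(x)$. Form the second system by doubling all costs from $\tau$ onward. Its expected cost is $(1+\beta(x))v$. As features, use the pair of the two systems' $Q$-functions, scaled to have norm at most 1.

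The observations agree until an episode reaches $\tau$. Conditionally on earlier episodes, each episode does so with probability less than $1/x$. The total variation distance is therefore at most $1/4$.

*Part 2.* Let $\epsilon=1/2$, $r(s_0)=0$ and $\phi\equiv1$. Whatever $f_0$ is, let the final cost be Bernoulli with mean $p_0=1/x$ in one system and $p_1=(1+2\eta)/x$ in the other.

Every history can be reached with probability at least $1/x$, so $\beta(x)=0$ in both. The acceptable answers are disjoint because $(1-\eta)p_1>p_0$. The relative entropy per episode is at most

$$\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le\frac{8\eta^2}{x}.$$

By Pinsker's inequality, success with $n$ episodes requires $8n\eta^2/x\ge2/9$.

*Part 3.* Let $\epsilon=1/2$ and $\gamma=4^{-H}$. The unknowns are $y\in\{0,1\}^H$ and $b\in\{1,4\}$. The state records the failures so far. At the last transition, an outage of cost $b$ occurs with probability $\gamma^{\Delta}$, where $\Delta$ is the Hamming distance between the failure sequence and $y$. There are no other costs.

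Then $v=b\,((1+\gamma)/2)^H$, and

$$\ln Q_t=\ln\frac b2+(H-t-1)\ln\frac{1+\gamma}{2}+\ln\gamma\sum_{j\le t}\big(f_j+(1-2f_j)y_j\big).$$

This is linear in $(y,\ln b,1)$ with known coefficients.

The tilt that forces the sequence $y$ produces an outage with certainty. A 1-hidden time must therefore be infinite on that episode. The episode carries a share $(1+\gamma)^{-H}$ of the cost, so $\beta(1)\le1-(1+\gamma)^{-H}\le H\gamma$.

Now run the algorithm against a twin that never reports an outage. The failure sequences it chooses are independent of $y$. For uniformly random $y$, the true twin departs from this run within $n$ episodes with probability at most

$$n\Big(\frac{1+\gamma}2\Big)^H\le2n\,2^{-H}.$$

If $n\le2^{H-3}$, some fixed $y$ makes this probability at most $1/4$. For that $y$, the observations under $b=1$ and $b=4$ are within total variation distance $1/4$. Their acceptable answers are disjoint. ∎

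## 7 Conclusion

When a twin controls failures but not mobility, the hidden share determines how much of the cost can be found. The rule $T/(T+U)$ attains this limit up to a constant factor in the error and a factor of order $\eta^{-2}$ in the number of episodes. EMBER matches that guarantee without knowing $T$ and $U$, at a further cost polynomial in the number of linear features, the horizon and $\log(\Lambda/v_0)$. With log-linear features, no algorithm can do so.

Our results are theoretical and concern a fixed policy over a finite horizon. They do not establish convergence of FIRE's deep variants. We do not claim that the factor $d^5H^2$ is optimal, and we do not know whether the dependence on $\log(\Lambda/v_0)$ can be removed.
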